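# A Short Proof of the Worst Case Lower Bounds for Potential Reduction Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Luo showed that Ye's potential reduction algorithm for linear programming can require $\Omega(\sqrt n\log\frac1\epsilon)$ iterations to bring the duality gap below $\epsilon$. Their bound holds for any potential parameter $q$ when the step size is fixed, and for $q\le n+\sqrt n$ when primal line searches are allowed. We give a short proof of the line search theorem, on the same linear program and with a better constant. It follows one quantity, the error of the dual solution, and needs neither a centrality estimate nor a grouping of the iterations. We also shorten the proof of the fixed step theorem. Finally, for $n\le q\le n+\sqrt n$ and exact line searches, we give one example that also covers the dual steps of Freund and of Gonzaga and Todd.

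## 1 Introduction

Karmarkar [6] solved linear programs with $n$ variables and input size $L$ in $O(nL)$ iterations, and Renegar [9] lowered the count to $O(\sqrt nL)$ by following the central path. The potential reduction algorithms of Ye [11], Freund [4], and Gonzaga and Todd [5] reach the same bound while leaving room for line searches.

Anstreicher [1] and McDiarmid [7] gave early limits on the progress of Karmarkar's algorithm, and Todd and Ye [10] later proved a lower bound of order $n^{1/3}$ for long step primal-dual methods. The work closest to ours is that of Bertsimas and Luo [2], who showed that $O(\sqrt nL)$ is tight for Ye's algorithm, with or without line searches.

Their proof for line searches follows the duality gap, which changes in both primal and dual steps. It therefore has several parts. One proposition bounds the effect of a dual step. A second shows that the products $x_is_i$ are nearly equal after such a step. A third uses this to control a whole run of primal steps, with separate statements for the first and last runs. The estimates are then multiplied along the sequence of runs. This suggests a question:

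*Is there a lower bound on the gap that primal steps cannot change, and that each dual step can reduce only slightly?*

We show that the error of the dual solution is such a bound. A single inequality then replaces the three propositions. For $n\ge 8$ and $q\le n+\sqrt n$ it gives $\frac{\sqrt n}{5}\log\frac{n-1}{\epsilon}$ dual steps, whatever the primal steps do. Theorem 4 of [2] gives $\frac{\sqrt n}{8}\log\frac{n}{2\epsilon}$ iterations, under further conditions on $n$.

The examples $(P_1)$ and $(P_2)$ below are those of [2]. The inequality between the gap and the dual error also occurs there, inside the proof of Proposition 5, as does a Cauchy–Schwarz estimate for dual steps, in Proposition 3. Our contribution is to apply that estimate to the dual error itself, which makes the rest unnecessary. For a fixed step size we keep the symmetry idea of [2] and remove its matrix computation. All comparisons refer to the working paper [2]. Of the journal version [3] we have seen only the abstract, which announces line search bounds for several algorithms and for network problems. We therefore claim no priority for the extensions of that kind given here.

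Section 2 recalls the algorithm. Section 3 treats a fixed step size, and Section 4, which is independent of it, proves the main theorem on line searches. Section 5 adds an example for other dual steps, and Section 6 has some closing remarks.

Throughout, $'$ denotes transpose, $\|\cdot\|$ the Euclidean norm, $\log$ the natural logarithm, and $e$ a vector of ones. We write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. A superscript $+$ marks the value after one step.

## 2 Ye's Potential Reduction Algorithm

Consider the pair

$$(P)\quad \min\{c'x: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b'y: A'y+s=c,\ s\ge 0\}.$$

A feasible pair $(x,s)$ has gap $z=x's=c'x-b'y$, and is *$\epsilon$-optimal* if $z\le\epsilon$. For $x,s>0$ the potential function is

$$G(x,s)=q\log x's-\sum_{i=1}^n\log x_is_i .$$

**Algorithm $\mathcal A$.** The parameters are $q>0$, $\alpha>0$ and $0<\gamma<1$. Start from a feasible pair with $x,s>0$. While $z>\epsilon$, let $\Pi$ be the orthogonal projection onto the null space of $AX$, compute

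$$u=\Pi\Big(\frac qz Xs-e\Big),$$

and take one of two steps:

- *Primal step*, if $\|u\|\ge\gamma$: $\quad x^+=x-\alpha Xu/\|u\|,\quad s^+=s$.
- *Dual step*, if $\|u\|<\gamma$: $\quad x^+=x,\quad s^+=\dfrac zq X^{-1}(e+u)$.

With *line searches*, $\alpha$ is chosen anew in each primal step to minimize $G$, keeping $x^+>0$.

By the definition of $\Pi$, there is a vector $v$ with

$$AXu=0,\qquad u=\frac qzXs-e-XA'v. \tag{1}$$

So a primal step preserves $Ax=b$. A dual step gives $s^+=s-\frac zqA'v$, which satisfies the dual equations and is positive because $|u_i|<1$.

The following known upper bound is used only in the two corollaries. The lower bounds rely on no outside result.

**Theorem 1** (Ye [11], Freund [4]; constants as quoted in [2]). *If $q=n+\sqrt n$, $\gamma=0.22$ and $\alpha=\frac16$, every iteration of Algorithm $\mathcal A$ lowers $G$ by at least $0.02$.*

A line search lowers $G$ at least as much as the fixed step does. For this $q$, the arithmetic-geometric mean inequality gives $G\ge\sqrt n\log z+n\log n$. Hence for $\epsilon\le (x^0)'s^0$, with or without line searches, the number of iterations is at most

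$$1+50\Big(G(x^0,s^0)-n\log n+\sqrt n\log\frac1\epsilon\Big). \tag{2}$$

As in [2], *solving a problem exactly* means running the algorithm with $\epsilon=2^{-2L}$ and then rounding. Here $L\ge\log_2 n$ is the input size, which also counts the bits of the largest cost.

## 3 On the lower bound without line searches

Let $n=2h$ be even, and let $f$ have $h$ ones followed by $h$ zeros. The first example is

$$(P_1)\qquad \min\{(f+2^ne)'x:\ e'x=1,\ x\ge 0\},$$

started from $x^0=\frac1ne$, $s^0=\frac12e+f$, $y^0=2^n-\frac12$. Every dual slack vector has the form $s=f+(2^n-y)e$. In particular it is constant on each half of the indices, and $s_1=1+s_n\ge1$.

**Proposition 1.** *If $x$ is constant on each half, so is the result $x^+$ of a primal step, and $x_i^+\ge(1-\alpha/\sqrt h)\,x_i$ for all $i$.*

**Proof.** Here $A=e'$, so (1) reads $u=\frac qzXs-e-vx$ with $v$ a scalar. Thus $u$ is constant on each half, and $hu_i^2\le\|u\|^2$ for all $i$. Both claims follow from $x_i^+=(1-\alpha u_i/\|u\|)\,x_i$. □

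**Theorem 2** ([2, Theorem 3]). *Let $\alpha$ be fixed, let $n\ge\frac{32}9\alpha^2$ be even, and let $q>0$. From the above starting point, Algorithm $\mathcal A$ takes at least*

$$\frac{\sqrt n}{2\sqrt2\,\alpha}\log\frac1{2\epsilon}$$

*primal steps to reach an $\epsilon$-optimal pair for $(P_1)$. This remains true if dual steps are taken at arbitrary times and move $s$ to arbitrary positive dual feasible vectors.*

**Proof.** The condition on $n$ says that $\alpha/\sqrt h\le\frac34$. Also $1-t\ge\exp(-2t)$ for $0\le t\le\frac34$. By Proposition 1, after $r$ primal steps $x$ is positive and constant on each half, and

$$z\ \ge\ hx_1s_1\ \ge\ hx_1\ \ge\ \tfrac12\exp(-2\alpha r/\sqrt h).$$

So $z\le\epsilon$ forces $r\ge\frac{\sqrt h}{2\alpha}\log\frac1{2\epsilon}$. □

The algorithms of Freund and of Gonzaga and Todd have the same primal step as $\mathcal A$, so the theorem covers their fixed step versions too.

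**Corollary 1.** *With the parameters of Theorem 1, Algorithm $\mathcal A$ solves $(P_1)$ exactly in $\Theta(\sqrt nL)$ iterations.*

**Proof.** Theorem 2 gives the lower bound. The upper bound follows from (2), since $G(x^0,s^0)-n\log n=\frac n2\log\frac43$ and $L\ge n$. □

## 4 On the lower bound with line searches

Let $m=n-1$ and $0<\delta<1/m$. The second example is

$$(P_2)\qquad \min\Big\{\sum_{i=1}^nx_i:\ x_i+\delta x_n=1\ \ (i\le m),\ \ x\ge0\Big\},$$

with dual constraints

$$y_i+s_i=1\ \ (i\le m),\qquad \delta\sum_{i\le m}y_i+s_n=1,\qquad s\ge0 .$$

It is started from $x^0=\frac1{1+\delta}e$, $s^0=e$, $y^0=0$. The quantity we follow is

$$\sigma=s_1+\dots+s_m .$$

This is the optimal value $m$ minus the current dual value $\sum_i y_i$. It equals $m$ at the start, and primal steps do not change it.

**Proposition 2.** *Every feasible pair satisfies $z\ge\sigma$, and every dual step satisfies*

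$$\sigma^+\ge\frac{m-\sqrt m}{q}\,\sigma .$$

**Proof.** The constraints give $x_i=1-\delta x_n$ for $i\le m$, and $s_n=1-m\delta+\delta\sigma\ge\delta\sigma$. Hence

$$z=(1-\delta x_n)\sigma+x_ns_n\ge\sigma .$$

In a dual step $\|u\|<1$, so every $1+u_i$ is positive. Using $z\ge\sigma$ and $0<x_i\le1$ for $i\le m$, and then the Cauchy–Schwarz inequality,

$$\sigma^+=\frac zq\sum_{i\le m}\frac{1+u_i}{x_i}\ \ge\ \frac\sigma q\sum_{i\le m}(1+u_i)\ \ge\ \frac\sigma q\,(m-\sqrt m).\qquad\square$$

The main theorem follows at once.

**Theorem 3.** *Let $n\ge8$ and $0<q\le n+\sqrt n$. From the above starting point, Algorithm $\mathcal A$ takes at least*

$$\frac{\sqrt n}5\log\frac{n-1}\epsilon$$

*dual steps to reach an $\epsilon$-optimal pair for $(P_2)$. This holds with line searches, and even if each primal step moves $x$ to an arbitrary positive feasible point.*

**Proof.** For $n\ge8$ we have $m-\sqrt m\ge n-1-\sqrt n\ge n/2$, and so

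$$\frac q{m-\sqrt m}\le1+\frac{1+2\sqrt n}{n/2}\le1+\frac5{\sqrt n}\le\exp\frac5{\sqrt n}.$$

By Proposition 2, after $r$ dual steps and any number of primal steps,

$$z\ge\sigma\ge(n-1)\exp(-5r/\sqrt n).$$

So $z\le\epsilon$ forces $r\ge\frac{\sqrt n}5\log\frac{n-1}\epsilon$. □

Theorem 4 of [2] asserts $\frac{\sqrt n}8\log\frac n{2\epsilon}$ iterations for the same problem and starting point, when $q\le n+\sqrt n$ and

$$n\ge\max\Big[8,\ \frac43\,\frac{1+\gamma}{1-\gamma},\ \Big(\frac{1+\gamma}{2(1-\gamma)}\Big)^2\Big].$$

Since $n-1\ge n/2$, it is contained in Theorem 3, and the two conditions involving $\gamma$ can be dropped.

**Corollary 2.** *Let $n\ge8$, $\epsilon\le1$, $q=n+\sqrt n$ and $\gamma=0.22$. Algorithm $\mathcal A$ with line searches takes $\Theta(\sqrt n\log\frac n\epsilon)$ iterations on $(P_2)$. For rational $\delta$, it solves $(P_2)$ exactly in $\Theta(\sqrt nL)$ iterations.*

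**Proof.** Combine Theorem 3 with (2), noting that $G(x^0,s^0)-n\log n=\sqrt n\log\frac n{1+\delta}$. Then take $\epsilon=2^{-2L}$. □

## 5 On line searches with other dual steps

Nothing above depends on this section. The line search example of [2] applies only to Ye's dual step. Here we allow any sequence of the following three steps.

(a) Minimize $G$ over $x$ along the direction $-Xu$.

(b) Choose $\Delta>0$ such that $\bar u=\Pi(\frac q\Delta Xs-e)$ has norm less than $1$, and set $s^+=\frac\Delta qX^{-1}(e+\bar u)$.

(c) Minimize $G$ over $s$ along the direction $-S\Pi^*(\frac qzXs-e)$, where $\Pi^*$ is the orthogonal projection onto the range of $S^{-1}A'$.

Step (b) is Ye's dual step when $\Delta=z$ and Freund's when $\|\bar u\|=\gamma$. Step (c) is the dual step of Gonzaga and Todd with an exact line search. For $n=2h$, consider

$$(P_3)\qquad\min\Big\{\sum_{i>h}x_i:\ x_i=1\ \ (i\le h),\ \ x\ge0\Big\}.$$

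**Theorem 4.** *Let $n$ be even and $n\le q\le n+\sqrt n$. Starting from $x=s=e$, any sequence of steps (a), (b), (c) needs at least $\frac{\sqrt n}2\log\frac n\epsilon$ steps to reach an $\epsilon$-optimal pair for $(P_3)$.*

**Proof.** Suppose that $x=(e,te)$ and $s=(we,e)$ in blocks of length $h$, as holds initially with $t=w=1$. Then $z=h(t+w)$ and

$$G=q\log\big(h(t+w)\big)-h\log t-h\log w .$$

The projection $\Pi$ keeps only the second block of a vector, and $\Pi^*$ keeps only the first. So step (a) minimizes $G$ over $t$ and gives $t^+=\frac h{q-h}w$. Likewise step (c) gives $w^+=\frac h{q-h}t$.

In step (b) we have $\bar u=\big(0,(\frac{qt}\Delta-1)e\big)$ and $s^+=(\frac\Delta qe,e)$. The condition $\|\bar u\|<1$ then gives $w^+=\frac\Delta q\ge t/(1+1/\sqrt h)$.

Thus the block form persists. Both $\frac{q-h}h$ and $1+1/\sqrt h$ are at most $1+2/\sqrt n$, so each step divides $\min(t,w)$ by at most that number. After $k$ steps,

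$$z\ge n\min(t,w)\ge n\exp(-2k/\sqrt n).\qquad\square$$

## 6 Reflections

The gap is the sum of a primal error and a dual error, and each step of Algorithm $\mathcal A$ changes only one of them. Section 3 follows the primal error, and Section 4 follows the dual error. Seen this way, the two theorems of [2] are counterparts. In both, $\sqrt n$ arises because a vector of norm at most one has average entry $O(1/\sqrt n)$ on a block of $\Omega(n)$ coordinates.

For $\alpha\le\frac34$, even the symmetry in Section 3 is unnecessary. In any linear program, let $s^*$ be an optimal dual slack vector whose support $N$ has size $h\ge1$. Then

$$z\ \ge\ x's^*\ \ge\ h\Big(\prod_{i\in N}x_is_i^*\Big)^{1/h}.$$

A primal step changes the logarithm of the product by $\sum_{i\in N}\log(1-\alpha u_i/\|u\|)\ge-2\alpha\sqrt h$. So it multiplies the right side by at least $\exp(-2\alpha/\sqrt h)$. Taking $s^*=f$ in $(P_1)$ recovers Theorem 2 for these $\alpha$. This argument is in the spirit of the distance bounds for short step methods of Nesterov and Todd [8].

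Rescaling a variable leaves $AX$, $Xs$ and $u$ unchanged. With $\delta x_n$ as its last variable, $(P_2)$ sends one unit of flow either along a path of $n-1$ arcs or along one parallel arc. Theorem 3 therefore also holds for a shortest path problem.

Proposition 2 is valid for every $q$, and it yields $\Omega(\sqrt n\log\frac1\epsilon)$ iterations as long as $q=n+O(\sqrt n)$. For larger $q$ the bound weakens, and we do not settle the conjecture of [2] for line searches in that range.

## References

[1] K. M. Anstreicher, (1989), "The worst-case step in Karmarkar's algorithm", *Mathematics of Operations Research*, **14**.

[2] D. Bertsimas and X. Luo, (1993), "On the worst case complexity of potential reduction algorithms for linear programming", Working Paper 3558-93 MSA, Sloan School of Management, MIT.

[3] D. Bertsimas and X. Luo, (1997), "On the worst case complexity of potential reduction algorithms for linear programming", *Mathematical Programming*, **77**, 321-333.

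[4] R. M. Freund, (1991), "Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function", *Mathematical Programming*, **51**, 203-222.

[5] C. C. Gonzaga and M. J. Todd, (1992), "An $O(\sqrt nL)$-iteration large-step primal-dual affine algorithm for linear programming", *SIAM J. Optimization*, **2**, 349-359.

[6] N. Karmarkar, (1984), "A new polynomial-time algorithm for linear programming", *Combinatorica*, **4**, 373-395.

[7] C. McDiarmid, (1990), "On the improvement per iteration in Karmarkar's algorithm for linear programming", *Mathematical Programming*, **46**, 299-320.

[8] Yu. Nesterov and M. J. Todd, (2002), "On the Riemannian geometry defined by self-concordant barriers and interior-point methods", *Foundations of Computational Mathematics*, **2**, 333-361.

[9] J. Renegar, (1988), "A polynomial-time algorithm, based on Newton's method, for linear programming", *Mathematical Programming*, **40**, 59-93.

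[10] M. J. Todd and Y. Ye, (1996), "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research*, **62**, 233-252.

[11] Y. Ye, (1991), "An $O(n^3L)$ potential reduction algorithm for linear programming", *Mathematical Programming*, **50**, 239-258.
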